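\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\imp}{\supset}
\newcommand{\eps}{\epsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Ce}{C^{\eps}}
\newcommand{\Ee}{E^{\eps}}
\newcommand{\ago}[1]{{\ominus}_{#1}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\mcm}{\mathrm{mcm}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\rad}{\mathrm{rad}^*}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Price of Knowledge\\ in a Distributed Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\quad
Imprecise timing puts common knowledge out of reach, but it leaves the finite levels of ``everyone knows that everyone knows'' attainable. This paper asks how much time a level costs. Suppose that processors remember their histories and have drift-free but unsynchronized clocks. We show that, whatever the communication medium, if $k$ levels of knowledge of a stable fact are guaranteed within time $T$, then so is $(T/k)$-common knowledge. Hence the asymptotic time per level is exactly the threshold for guaranteeing $\eps$-common knowledge in bounded time. With or without drift, if the fact never becomes common knowledge, this price equals the optimal skew of logical clocks that keep up with real time to within an additive constant. We determine both quantities exactly for every strongly connected, failure-free network with bounded delays whose clocks run at constant unknown rates in $[1,\theta]$. For rates that vary over time, we treat undirected networks in which the minimum delay is zero. There we obtain exact values for trees and for uniform complete networks, and we show that a drift of $\rho=\theta-1\le1$ multiplies the price by $1+\Theta(\sqrt\rho)$ in the worst network, against at most $1+\rho$ for constant rates.

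\section{Introduction}

Processors that share no source of real time are never quite sure what the others are doing at present. Halpern and Moses \cite{HM} showed how much follows from this: simultaneous action requires common knowledge, and a system with even the slightest temporal imprecision can never acquire any. Two things remain within reach. The processors can climb the hierarchy $E\phi,E^2\phi,E^3\phi,\ldots$, in which everyone knows $\phi$, everyone knows that everyone knows it, and so on. Or they can settle for acting within $\eps$ time units of one another, which corresponds to the fixed point called {\em $\eps$-common knowledge}. The cost of attaining states of knowledge is a declared concern of \cite{HM}, but the time needed to climb is worked out there only for two processors and one message. How fast can an arbitrary system climb? And how small can it make $\eps$?

Our thesis is that these questions are both forms of a third: how closely can the system synchronize its clocks? Let $T(k)$ be the worst-case time from the moment a stable fact $\phi$ becomes true until $E^k\phi$ holds, and call the asymptotic value of $T(k)/k$ the {\em price of knowledge}. We prove that for processors with complete histories and drift-free clocks,
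\begin{quote}
if $k$ levels of knowledge are guaranteed by a deadline $T$, then $(T/k)$-common knowledge is guaranteed by the same deadline.
\end{quote}
No additional message is needed, nothing is assumed about the medium, and processors may fail. It follows that the price is exactly the infimum of the $\eps$ for which $\eps$-common knowledge can be guaranteed in bounded time. If there are no failures and histories spread in bounded time, the corresponding identity holds in each run separately.

The two approximations to common knowledge have mostly been studied apart. The fixed points have been matched with forms of coordination in \cite{FHMV,GM1,GM2}. Ben-Zvi and Moses \cite{BM} characterize the communication patterns behind nested knowledge when there is a global clock. For synchronous rounds with lost messages, Varghese and Lynch \cite{VL} convert levels of information into a small probability of disagreement, and Knight, Lehnherr and Rajsbaum \cite{KLR} identify these levels with $E^k$. Our first result is a conversion of the same flavor, with real time in the place of probability.

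When clocks drift, the price can exceed the threshold for $\eps$-common knowledge, but its connection with synchronization remains. The number of levels that a processor has reached is itself a logical clock, and no clock of the same skew advances faster. Thus, wherever common knowledge is unattainable, the price equals the optimal skew of clocks that keep up with real time. We use reasoning about knowledge to compute this number.

For drift-free clocks, Lundelius and Lynch \cite{LL} proved that the optimal skew in a complete network of $n$ processors with delay uncertainty $u$ is $u(1-1/n)$. Halpern, Megiddo and Munshi \cite{HMM} characterized it for arbitrary networks; see \cite{AHR} for individual runs and \cite{BW,FW} for closed forms. For drifting clocks, the timing information contained in a given execution is analyzed in \cite{MB,PR,FGK}. Lenzen, Locher and Wattenhofer \cite{LLW} give tight worst-case bounds in terms of the diameter, for logical clocks that obey stricter rate and envelope conditions than ours. We do not know of an earlier extension of the exact values of \cite{LL,HMM} to drifting clocks.

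We give such an extension for every strongly connected, failure-free network with bounded delays, when each clock runs at a constant unknown rate in $[1,\theta]$. We then let the rates vary, in undirected networks with minimum delay zero. For the complete network with delays in $[0,u]$ the answer is
\[
u\cdot\min\{1,\ \theta(1-1/n)\}
\]
in both models, and the models also agree on trees. In general they do not agree. Constant rates multiply the drift-free price by at most $1+\rho$, where $\rho=\theta-1$. For $\rho\le 1$, varying rates multiply it by $1+\Theta(\sqrt\rho)$ in the worst network. We do not obtain an exact formula for varying rates in general networks. Our protocols send complete histories and our logical clocks may jump, so the results concern what timing permits and not what is cheap to implement.

Section~2 presents the example from which this work started, and Section~3 the model. In Section~4 we exchange depth of knowledge for precision, and in Section~5 we view depth as a clock. Section~6 finds the price in a single run. Sections~7 and~8 treat networks with constant and with varying clock rates, and Section~9 concludes. Two longer proofs are given in appendices.

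\section{Two numbers in one example}

In an example from Section~8 of \cite{HM}, R2 sends D2 a message that arrives either at once or after $u$ time units. Both can measure elapsed time. Let $\phi$ say that the message has been sent. Halpern and Moses show that $(K_RK_D)^k\phi$ first holds $ku$ time units after the sending. A single level of knowledge therefore costs $u/2$. Three sections later they leave it as an exercise that $(u/2)$-common knowledge of $\phi$ holds $u/2$ time units after the sending.

The two occurrences of $u/2$ have a common cause. Consider the facts
\[
X_0=\hbox{``$\phi$ became true at least $u/2$ ago''}\qquad\hbox{and}\qquad X_1=E\phi .
\]
If $X_1$ holds now, then in $u/2$ time units everyone will know $X_0$, just by having waited. If $X_0$ holds now, then in $u/2$ time units the deadline for $E^2\phi$ will have come, so everyone will know $X_1$. Thus whenever $X_0\vee X_1$ holds, everyone knows it $u/2$ later, and this is what $(u/2)$-common knowledge requires. The argument used nothing about the channel except the deadline for two levels. We shall see that any number of levels can be closed into a cycle in the same way.

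\section{Systems with clocks}

We use the model of \cite{HM} with the complete-history interpretation, except that time ranges over all the reals. A {\em system} is a set of runs of processors $1,\ldots,n$, where $n\ge2$. A {\em point} is a pair $(r,t)$ of a run and a time, and $h_i(r,t)$ is the history of processor $i$ at that point. The processor wakes at a time $s_i(r)\in\RR\cup\{\infty\}$, and until then its history is empty. From then on it has a clock $\tau_i(r,t)$ that starts at $0$ and satisfies
\[
t'-t\ \le\ \tau_i(r,t')-\tau_i(r,t)\ \le\ \theta\,(t'-t)\qquad\hbox{for }s_i(r)\le t\le t'.
\]
The constant $\theta\ge1$ is fixed for the system. The clocks are {\em drift-free} if $\theta=1$. They are not assumed to be synchronized.

The history of a processor that is awake is nonempty. It determines the current clock reading and the history at every earlier reading. A history {\em extends} itself, these earlier histories, and the empty history.

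To allow failures, we let each run $r$ come with a nonempty set $G(r)$ of nonfaulty processors, as in \cite{MT}. All assumptions and assertions about the processors at a point refer only to the nonfaulty ones. A reader who is not interested in failures may take $G(r)$ to be the set of all processors.

A {\em fact} is a set of points, and it is {\em valid} if it holds at all of them. The fact $K_i\psi$ holds at $(r,t)$ if $\psi$ holds at every $(r',t')$ with $i\in G(r')$ and $h_i(r',t')=h_i(r,t)$. The fact $E\psi$ holds at $(r,t)$ if $K_i\psi$ holds there for all $i\in G(r)$. Note that $E\psi\imp\psi$ is valid. We put $E^0\psi=\psi$ and $E^{k+1}\psi=EE^k\psi$. Common knowledge $C\psi$ is the conjunction of all the $E^k\psi$.

The fact $\Ee\psi$ holds at $(r,t)$ if there is a closed interval of length $\eps$ containing $t$ in which each processor knows $\psi$ at some time. Then $\eps$-common knowledge $\Ce\psi$ is the greatest fixed point of $X\equiv\Ee(\psi\wedge X)$. It obeys the {\em induction rule}: if $X\imp\Ee(\psi\wedge X)$ is valid, then so is $X\imp\Ce\psi$.

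A fact is {\em stable} if it stays true once it is true. Throughout the paper $\phi$ is a stable fact that holds in run $r$ exactly from a time $e(r)\in\RR\cup\{\infty\}$ on. The {\em age} of the point $(r,t)$ is $t-e(r)$. A fact is {\em guaranteed by the deadline} $T\ge0$ if it holds at every point of age at least $T$. We define
\begin{align*}
T(k)&=\inf\{T:\ E^k\phi\hbox{ is guaranteed by the deadline }T\},\\
\lambda&=\limsup_{k\to\infty}T(k)/k,\\
\eps^*&=\inf\{\eps:\ \Ce\phi\hbox{ is guaranteed by some deadline}\},
\end{align*}
where the infimum of the empty set is $\infty$. The number $\lambda$ is the {\em price of knowledge}.

We write $\ago{x}\psi$ for ``$\psi$ held $x$ time units ago'', where $x\ge0$. The following lemma says what can be learned by waiting.

\begin{lemma}\label{wait}
Let $\psi$ be a stable fact that implies $\phi$. Then $K_i\psi$ and $E\psi$ are stable, and $\ago{\theta^mx}E^m\psi\imp E^m\ago{x}\psi$ is valid for all $m\ge0$ and $x\ge0$.
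\end{lemma}

\begin{proof}
Suppose that $i$ knows $\psi$ at $(r,t_0)$. Then $i$ is awake, since at sufficiently early points of $r$ its history is empty and $\phi$ is false. Let $t\ge t_0+\theta x$, and let $i$ have the same history at $(r',t')$ as at $(r,t)$. There is a time $t_0'\le t'$ with $h_i(r',t_0')=h_i(r,t_0)$. The clock has advanced by at least $\theta x$ since then, so $t_0'\le t'-x$. Now $\psi$ holds at $(r',t_0')$, and hence at $(r',t'-x)$. Thus $i$ knows $\ago{x}\psi$ at $(r,t)$. Taking $x=0$ gives stability. Taking all $i$ gives the case $m=1$, and the other cases follow by induction.
\end{proof}

\section{Exchanging depth for precision}

We can now carry out the argument of Section~2 in general.

\begin{theorem}\label{exchange}
In every system as in Section~3, the following hold for all $k\ge1$.
\begin{itemize}
\item[(a)] If $E^k\phi$ is guaranteed by the deadline $T$, then $\Ce\phi$ is guaranteed by the deadline $T-\eps$, where
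\[
\eps=\frac{T}{1+\theta^{-1}+\cdots+\theta^{-(k-1)}}.
\]
\item[(b)] For every $\eps\ge0$, if $\Ce\phi$ holds at $(r,t)$, then $E^k\phi$ holds in $r$ at time $t+\eps(1+\theta+\cdots+\theta^{k-1})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $0\le m<k$ put
\[
x_m=\eps\sum_{j=m+1}^{k-1}\theta^{-j}\qquad\hbox{and}\qquad X_m=E^m\ago{x_m}\phi .
\]
Thus $X_0$ says that the age is at least $T-\eps$, and $X_{k-1}$ is $E^{k-1}\phi$. Let $X$ be the disjunction of the $X_m$. It implies $\phi$.

Suppose that $X_m$ holds at $(r,t)$. If $m\ge1$, apply Lemma~\ref{wait} with $\psi=\ago{x_m}\phi$ and $x=\eps\theta^{-m}$. Since $x_m+x=x_{m-1}$, we find that $E^m\ago{x_{m-1}}\phi$, which is $EX_{m-1}$, holds at $(r,t+\eps)$. If $m=0$, the point $(r,t+\eps)$ has age at least $T$. So $E^k\phi$, which is $EX_{k-1}$, holds there. In both cases everyone knows $\phi\wedge X$ at $(r,t+\eps)$. Hence $X\imp\Ee(\phi\wedge X)$ is valid, and the induction rule gives $X_0\imp\Ce\phi$.

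(b) Let $Z$ say that $\phi\wedge\Ce\phi$ holds now or held earlier. This fact is stable and implies $\phi$. If $\Ce\phi$ holds at a point, then by the fixed point equation each processor knows $Z$ at most $\eps$ time units later. By Lemma~\ref{wait} it continues to know $Z$. So $EZ$ holds at $(r,t+\eps)$, and $\ago{\eps}Z\imp EZ$ is valid. Again by Lemma~\ref{wait}, if $E^mZ$ holds at some time, then $\theta^m\eps$ time units later $E^m\ago{\eps}Z$ holds, and hence so does $E^{m+1}Z$. Adding these delays for $m=1,\ldots,k-1$ gives the claim.
\end{proof}

For $\theta=1$, part~(b) is close to the remarks on stable facts in Section~11 of \cite{HM}. Part~(a) goes in the less expected direction, from a finite formula to a fixed point. Together they determine the price.

\begin{corollary}\label{law}
In every system with drift-free clocks, $T(k)\ge k\eps^*$ for all $k\ge1$, and
\[
\lambda=\lim_{k\to\infty}\frac{T(k)}{k}=\eps^* .
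\]
\end{corollary}

\begin{proof}
Part~(a) gives $\eps^*\le T(k)/k$. If $\Ce\phi$ is guaranteed by the deadline $B$, part~(b) gives $T(k)\le B+k\eps$.
\end{proof}

The proof of~(b) does not use any message received after everyone knows $Z$. So with drift-free clocks, processors that have attained $\eps$-common knowledge for an $\eps$ close to $\eps^*$ gain essentially nothing in worst-case speed from the rest of their conversation. They climb almost as fast by watching their clocks.

Neither part of the theorem can be improved in general. For R2 and D2, part~(a) with $k=2$ and $T=u$ is exactly the exercise quoted in Section~2. By part~(b) no smaller $\eps$ is ever attained there. Next consider two processors that never communicate and that wake at most $\eps$ apart, with all clock rates in $[1,\theta]$ possible. Let $\phi$ say that one of them is awake. Then $\Ce\phi$ holds as soon as $\phi$ does. A processor whose clock reads $x$ knows only that the other has been awake for at least $x/\theta-\eps$ time units. So it first knows $E^m\phi$ at the reading $x_m$, where $x_0=0$ and $x_m=\theta(x_{m-1}+\eps)$. This gives $T(k)=\eps(1+\theta+\cdots+\theta^{k-1})$, matching~(b). It also shows that Corollary~\ref{law} needs drift-free clocks.

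\section{Knowledge as a clock}

We now give a description of the price that does survive drift. {\em Logical clocks} are functions $c_i$ from the histories of the processors $i$ to $[0,\infty)$. They have {\em skew} at most $\gamma$ if $|c_i-c_j|\le\gamma$ at every point. They {\em keep up} if they read $0$ wherever $\phi$ is false and there is a constant $B$ such that $c_i\ge\age-B$ at every point. Some such requirement is needed, since otherwise one could reduce the skew by slowing the clocks down.\footnote{Exempting a bounded start-up period from the skew requirement would change nothing, provided the clocks stay below a fixed constant during that period. One can subtract the constant and truncate at~$0$.} Let $\gamma^*$ be the infimum of the skews of logical clocks that keep up.

Among clocks of a given skew that stay below a given ceiling, there are fastest ones, and they are defined by knowledge. The formula is an epistemic form of McShane's formula for extremal Lipschitz functions \cite{McS}.

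\begin{proposition}\label{best}
Let $\gamma>0$, and let $g$ be a function from points to $[0,\infty]$. Define
\[
c_i^g=\sup\{x:\ K_iE^m(g\ge x-m\gamma)\hbox{ holds for all }m\ge0\}.
\]
Then $0\le c_i^g\le g$ and $c_j^g\ge c_i^g-\gamma$ at every point. Moreover, any logical clocks with skew at most $\gamma$ and with $c_i\le g$ everywhere satisfy $c_i\le c_i^g$ everywhere.
\end{proposition}

\begin{proof}
The value $x=0$ belongs to the set, and the condition for $m=0$ gives $c_i^g\le g$. Since $K_iE^{m+1}\psi$ implies $K_jE^m\psi$, if $x$ belongs to the set for $i$ then $x-\gamma$ belongs to the set for $j$.

For the last claim we show by induction on $m$ that $c_i\ge x$ implies $K_iE^m(g\ge x-m\gamma)$. A processor with $c_i\ge x$ knows that $c_i\ge x$. It therefore knows that $g\ge x$, which is the case $m=0$. It also knows that $c_j\ge x-\gamma$ for every $j$, which gives the inductive step.
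\end{proof}

\begin{theorem}\label{skew}
In every system $\lambda\le\gamma^*$. If $C\phi$ holds at no point, then $\lambda=\gamma^*$.
\end{theorem}

\begin{proof}
Let $g$ be $\infty$ where $\phi$ holds and $0$ elsewhere. Then $c_i^g=\gamma k_i$, where $k_i$ is the number of $m\ge0$ for which $K_iE^m\phi$ holds. Note that $E^k\phi$ holds exactly if $k_i\ge k$ for all $i$.

Suppose that some clocks of skew at most $\gamma$ keep up, with constant $B$. Proposition~\ref{best} gives $\gamma k_i\ge\age-B$. Hence $T(k)\le B+k\gamma$, and $\lambda\le\gamma$.

Conversely, let $\gamma>\lambda$. Since $T(k)$ is nondecreasing, there is a $B$ with $T(k)<B+k\gamma$ for all $k$. Then $\gamma k_i\ge\age-B-\gamma$. If $C\phi$ never holds, the $k_i$ are finite. So the $\gamma k_i$ are logical clocks that keep up, and their skew is at most $\gamma$.
\end{proof}

Thus in the systems to which the impossibility results of \cite{HM} apply, counting levels of knowledge is an optimal way to synchronize clocks.

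\section{The price in a single run}

From here on there are no failures, and $\phi$ is the fact that some processor is awake. The letter $r$ denotes a run with $e(r)<\infty$. We first develop one tool for lower bounds and one for upper bounds.

\begin{lemma}\label{chain}
Let $i_0,i_1,\ldots$ be processors and $t_0,t_1,\ldots$ times, with $i_0$ asleep at $(r,t_0)$. Suppose that for every $m$ there is a point of the system at which $i_m$ and $i_{m+1}$ have the histories $h_{i_m}(r,t_m)$ and $h_{i_{m+1}}(r,t_{m+1})$. Then $E^{m+1}\phi$ is false at $(r,t_m)$ for every $m$.
\end{lemma}

\begin{proof}
We show that $i_m$ does not know $E^m\phi$ at $(r,t_m)$. This is true for $m=0$. If $i_{m+1}$ knew $E^{m+1}\phi$ at $(r,t_{m+1})$, then $i_m$ would know $E^m\phi$ at the point given by the hypothesis, and hence at $(r,t_m)$.
\end{proof}

For an $n\times n$ matrix $D$, the {\em maximum cycle mean} $\mcm(D)$ is the largest value of
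\[
\bigl(D(i_1,i_2)+D(i_2,i_3)+\cdots+D(i_m,i_1)\bigr)/m
\]
over cycles of $m\ge1$ distinct processors. We use two standard facts about it.
\begin{itemize}
\item[M1.] One can walk around a maximizing cycle so that, for every $m$, the first $m$ steps have weight at least $m\cdot\mcm(D)$. (Start where the partial sums of the weights $D(i,j)-\mcm(D)$ are least.)
\item[M2.] If $D\ge0$ and $\mcm(D)\le p$, there are $\pi_i\in[0,p]$ with $\pi_i+D(i,j)\le\pi_j+p$ for all $i,j$. (Let $\pi_j$ be the largest weight of a possibly empty walk ending at $j$, under the weights $D(i,j)-p$, and subtract the least of these numbers. Since $D\ge0$, any two differ by at most $p$.)
\end{itemize}

Say that a history $h$ of $j$ {\em contains} a history $h'$ of $i$ if, at every point where the history of $j$ extends $h$, the history of $i$ extends $h'$. A system is {\em prompt}, with constant $\Delta$, if $h_j(r,t+\Delta)$ always contains $h_i(r,t)$. In a prompt system everyone is awake by time $e(r)+\Delta$.

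Fix a run $r$ of a prompt system and a time $x\ge e(r)+\Delta$. Let $A_x$ be the fact that the history of each processor $i$ extends $h_i(r,x)$. At a point where $A_x$ holds, let $Y_i\ge x$ be the time at which the clock of $i$ shows its present reading in the run $r$. Both notations depend on $r$. Note that $Y_i$ is a function of the history of $i$.

\begin{lemma}\label{window}
Let $D\ge0$ be a matrix with $\mcm(D)\le p$, let $\ell\ge1$ be an integer, and put $W=\theta\Delta+(\ell+1)p$. Suppose that for all $i,j$,
\begin{equation}\label{hyp}
A_x\wedge(Y_i\le x+W)\ \imp\ \bigl(Y_j\le Y_i+D(i,j)\bigr)
\end{equation}
is valid. Then $A_{x+W}\imp E^\ell A_x$ is valid. If $\theta=1$, then $A_{x+W}$ also implies $\Ce\phi$ for $\eps=p$.
\end{lemma}

\begin{proof}
Take $\pi$ from M2 and put $z_i^m=x+\theta\Delta+\pi_i+mp$ for $0\le m\le\ell$. Let $X_m$ say that $A_x$ holds and $Y_i\ge z_i^m$ for all $i$. Since $z_i^\ell\le x+W$, the fact $A_{x+W}$ implies $X_\ell$. It therefore suffices to prove $X_{m+1}\imp EX_m$ for $m<\ell$.

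At a point satisfying $X_{m+1}$, every clock is at least $\theta\Delta$ past its reading at $(r,x)$. So $A_x$ already held $\Delta$ time units earlier, and by promptness everyone knows $A_x$. Consider a point that some processor $j$ cannot distinguish from this one. There $A_x$ holds and $Y_j\ge z_j^{m+1}$. If $Y_i<z_i^m$ held there for some $i$, then (\ref{hyp}) would give $Y_j<z_i^m+D(i,j)\le z_j^{m+1}$, a contradiction. Hence $j$ knows $X_m$.

If $\theta=1$ and $X_0$ holds, then $p$ time units later $X_1$ holds, and with it $E(\phi\wedge X_0)$. The last claim follows by the induction rule.
\end{proof}

Now let the clocks be drift-free. At a point of a run $r'$, the difference
\[
Y_j-Y_i=\bigl(s_j(r)-s_i(r)\bigr)-\bigl(s_j(r')-s_i(r')\bigr)
\]
does not depend on the time. Let $D_x(i,j)$ be its supremum over the points that satisfy $A_x$. This measures how uncertain the offset between the two clocks remains if all the histories at $(r,x)$ are pooled. Clearly $D_x\ge0$, and $D_x$ is nonincreasing in $x$. For $x\ge e(r)+2\Delta$ we have $D_x\le\Delta$, because $h_j(r,x)$ contains the nonempty history $h_i(r,x-\Delta)$. Let $D^r=\lim_{x\to\infty}D_x$.

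\begin{theorem}\label{run}
Let $r$ be a run of a prompt, failure-free system with drift-free clocks, and let $T_r(k)$ be the infimum of the times at which $E^k\phi$ holds in $r$. Then
\[
\lim_{k\to\infty}\frac{T_r(k)}{k}\ =\ \inf\{\eps:\ \Ce\phi\hbox{ holds at some point of }r\}\ =\ \mcm(D^r).
\]
\end{theorem}

\begin{proof}
Call the middle quantity $\eps_r$. Theorem~\ref{exchange}(b) gives $\limsup T_r(k)/k\le\eps_r$. Lemma~\ref{window} gives $\eps_r\le\mcm(D_x)$ for all large $x$, so $\eps_r\le\mcm(D^r)$.

Now fix $\delta>0$ and $t_0<e(r)$, and let $i_0,i_1,\ldots$ be the walk given by M1 for $D^r$. Given $t_m$, choose $x\ge\max\{t_m+\Delta,\,e(r)+2\Delta\}$. Choose a point satisfying $A_x$, in a run $r'$, at which the difference $Y_{i_{m+1}}-Y_{i_m}$ is at least $D^r(i_m,i_{m+1})-\delta$. Let $t_{m+1}$ be $t_m$ plus this difference, so that $t_{m+1}\le x$. For every $t\le x$, processor $i$ has the history $h_i(r,t)$ in $r'$ at time $t+s_i(r')-s_i(r)$. So $h_{i_m}(r,t_m)$ and $h_{i_{m+1}}(r,t_{m+1})$ occur simultaneously in $r'$. Lemma~\ref{chain} and stability give $T_r(m+1)\ge t_m\ge t_0+m(\mcm(D^r)-\delta)$.
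\end{proof}

Attiya, Herzberg and Rajsbaum \cite{AHR}, building on \cite{HMM}, showed that a maximum cycle mean of this kind is the best precision with which clocks can be synchronized in a given run. Theorem~\ref{run} shows that it also ties together the two ends of the hierarchy of \cite{HM}. The time per level near the top is determined by the distributed knowledge that the group has about its clock offsets.

\section{Networks with steady clocks}

A {\em network} $N$ is a strongly connected directed graph on the processors, with bounds $0\le L_{ab}\le H_{ab}<\infty$ for each link $(a,b)$. Every message on the link is delivered, after an arbitrary delay in $[L_{ab},H_{ab}]$. A processor wakes at an arbitrary time, but no later than the arrival of its first message. The clocks are {\em steady} if each runs at a constant rate in $[1,\theta]$, which may depend on the processor and the run. They are {\em wandering} if they are restricted only as in Section~3.

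A protocol determines what a processor sends as a function of its history. As in \cite{HM}, a message enters the history just after it arrives, and finitely many messages are sent in bounded time. As usual, a protocol is required to yield a run for every choice of wake-up times, clocks and delays. Its system consists of all these runs. Histories do not mention real time. So if we move the events of each processor along the time axis, preserving their order and their clock readings, we get another run whenever the new rates and delays are legal. This is the familiar method of shifting and scaling \cite{LL,DHS}.

For either kind of clock, let $\lambda(N)$ and $\gamma^*(N)$ be the infima of $\lambda$ and $\gamma^*$ over all protocols. By Theorem~\ref{skew} we have $\lambda(N)\le\gamma^*(N)$. We shall prove our lower bounds for $\lambda(N)$ and our upper bounds for $\gamma^*(N)$, so that each applies to both.

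All the upper bounds use {\em flooding} with a period $\eta>0$. A processor sends its history on all its outgoing links whenever its clock reads a positive multiple of $\eta$. Let $d_\eta(i,j)$ be the distance from $i$ to $j$ when link $(a,b)$ has length $H_{ab}+2\eta$. Following a shortest path, we see that
\begin{equation}\label{flood}
h_j\bigl(r,t+d_\eta(i,j)\bigr)\ \hbox{ contains }\ h_i(r,t).
\end{equation}
So the system is prompt, with $\Delta=\max_{i,j}d_\eta(i,j)$.

Call logical clocks {\em accurate} if they keep up and never exceed $\theta\cdot\max\{\age,0\}$. The next lemma turns knowledge of the past into accurate clocks.

\begin{lemma}\label{climb}
In a prompt system, let $\gamma>0$, $\ell\ge1$ and $B\ge\Delta$. Suppose that $A_{x+\ell\gamma}\imp E^\ell A_x$ is valid for every run $r$ and every $x\ge e(r)+B$. Then there are accurate logical clocks of skew at most $\gamma$.
\end{lemma}

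\begin{proof}
Use Proposition~\ref{best} with $g=\theta\cdot\max\{\age,0\}$. It remains to show that the clocks $c_i^g$ keep up. Fix a point $(r,t)$ and $m\ge0$, and put $x=t-(m+\ell)\gamma$. We claim that $E^{m+1}(g\ge x-e(r)-B)$ holds at $(r,t)$.

This is trivial if $x<e(r)+B$. Otherwise, since $A_t$ holds at $(r,t)$, applying the hypothesis $\lceil(m+1)/\ell\rceil$ times shows that $E^{m+1}A_x$ holds there. Wherever $A_x$ holds, some clock reads at least $x-e(r)$, and so $g\ge x-e(r)$. This proves the claim. As $m$ was arbitrary, $c_i^g\ge t-e(r)-B-\ell\gamma$.
\end{proof}

We now define the number that will be the price. A {\em delay vector} $v$ assigns to each link a value $v_{ab}\in[L_{ab},H_{ab}]$. Let $Q(v)$ be the set of $y\in\RR^n$ for which there is a $\sigma\in[1,\theta]$ with
\begin{equation}\label{feas}
\sigma L_{ab}\ \le\ v_{ab}+y_a-y_b\ \le\ \sigma H_{ab}\qquad\hbox{for every link }(a,b).
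\end{equation}
Put
\[
D_v(i,j)=\max_{y\in Q(v)}(y_j-y_i)\qquad\hbox{and}\qquad P_\theta(N)=\max_v\ \mcm(D_v).
\]
For a fixed cycle of processors the maximization is a linear program, whose variables are $v$ and one pair $(\sigma,y)$ for each step of the cycle. It is feasible, and it is bounded because $N$ is connected. So the maxima exist.

\begin{theorem}\label{steady}
Let $N$ be any network with steady clocks, and let $\theta\ge1$.
\begin{itemize}
\item[(a)] Under every protocol, $T(k)\ge(k-1)P_\theta(N)$ for all $k\ge1$.
\item[(b)] Under flooding with any period, for every $\gamma>P_\theta(N)$ there are accurate logical clocks of skew at most $\gamma$.
\end{itemize}
Consequently $\lambda(N)=\gamma^*(N)=P_\theta(N)$.
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~A. Choose a maximizing $v$. Let $r$ be the run in which everyone wakes at time $0$, all clocks have rate $1$, and every message on $(a,b)$ takes time $v_{ab}$. Given $(\sigma,y)$ satisfying (\ref{feas}), let whatever happens to processor $a$ at time $t$ in $r$ happen at time $(t-y_a)/\sigma$ instead. The clocks now have rate $\sigma$, and the delays are $(v_{ab}+y_a-y_b)/\sigma$. So this is a run of the system. In it the histories $h_i(r,t)$ and $h_j(r,t+y_j-y_i)$ are simultaneous.

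We may therefore apply Lemma~\ref{chain} to the walk given by M1 for $D_v$, with any $t_0<0$ and with $t_{m+1}=t_m+D_v(i_m,i_{m+1})$. It gives $T(m+1)\ge t_0+mP_\theta(N)$. Now let $t_0$ tend to $0$.
\end{proof}

The idea behind (b) is that a long history reveals the ratios of the clock rates almost exactly (cf.\ \cite{FGK}). What remains hidden is one common scale $\sigma$ and the offsets $y$. These are the quantities that the proof of~(a) manipulates.

\section{Clocks that wander}

If rates can change, they can no longer be learned. We study this case in {\em plain} networks. These are connected undirected graphs in which each edge $\{a,b\}$ provides a link in each direction with delays in $[0,u_{ab}]$, where $u_{ab}>0$. Let $d(i,j)$ be the distance under the lengths $u_{ab}$, and let $\diam(N)$ be the largest distance. The {\em fractional radius} is
\[
\rad(N)=\min_\nu\max_i\sum_z\nu(z)\,d(z,i),
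\]
where $\nu$ ranges over the probability distributions on the processors.

\begin{theorem}\label{wander}
For every plain network with wandering clocks,
\[
\min\{1,\theta/2\}\,\diam(N)\le P_\theta(N)\le\lambda(N)\le\gamma^*(N)\le\min\{\diam(N),\ \theta\,\rad(N)\}.
\]
\end{theorem}

\begin{proof}
Let $\beta=\min\{1,\theta/2\}$ and $v_{ab}=\beta u_{ab}$. For each $i$, the vector $y_a=\beta\,d(i,a)$ satisfies (\ref{feas}) with $\sigma=\theta$. So $D_v(i,j)\ge\beta\,d(i,j)$, and a cycle of two processors gives the first inequality. The second follows from the proof of Theorem~\ref{steady}(a), since all the runs used there are still present.

For the last inequality use flooding. By (\ref{flood}), $A_{x+\Delta}\imp EA_x$ is valid. Lemma~\ref{climb} then gives $\gamma^*(N)\le\Delta$, and $\Delta$ tends to $\diam(N)$ as $\eta$ tends to $0$.

Next, $E^\ell A_x$ is the conjunction of the facts $K_{i_1}\cdots K_{i_\ell}A_x$. Fix one of these. By averaging over an optimal $\nu$, there is a processor $z$ with
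\[
\sum_{m=1}^{\ell}d_\eta(z,i_m)\le\ell\,(\rad(N)+2n\eta).
\]
For $s\ge x$, let $Z_s$ say that the history of $z$ extends $h_z(r,s)$. Wherever $Z_{s+\theta d_\eta(z,i)}$ holds, the clock of $z$ has advanced by at least $\theta d_\eta(z,i)$ since $z$ had the history $h_z(r,s)$. So at least $d_\eta(z,i)$ time units have passed, and $K_iZ_s$ holds by (\ref{flood}). Also $A_s\imp Z_s$ and $Z_{x+\Delta}\imp A_x$ are valid. Combining these implications, we find that
\[
A_{x+\Delta+\theta\ell(\rad(N)+2n\eta)}\ \imp\ K_{i_1}\cdots K_{i_\ell}A_x
\]
is valid. The left side does not depend on $i_1,\ldots,i_\ell$. Now apply Lemma~\ref{climb} with $\ell$ large and $\eta$ small.
\end{proof}

\begin{corollary}\label{exact}
For a plain network, with either steady or wandering clocks, both $\lambda(N)$ and $\gamma^*(N)$ are equal to
\begin{itemize}
\item[(a)] $u\cdot\min\{1,\theta(1-1/n)\}$, if $N$ is complete and every $u_{ab}$ is $u$;
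\item[(b)] $\diam(N)\cdot\min\{1,\theta/2\}$, if $N$ is a tree;
\item[(c)] $\diam(N)$, if $\theta\ge2$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorems~\ref{steady} and~\ref{wander}, it suffices to show that $P_\theta(N)$ is at least the stated value and that $\min\{\diam(N),\theta\,\rad(N)\}$ is at most that value. For (c) this is immediate.

For (b), the midpoint of a longest path lies on some edge and is within $\diam(N)/2$ of every processor. Write it as a convex combination $\nu$ of the ends of that edge. The distance to any processor is affine along the edge, so $\rad(N)\le\diam(N)/2$.

For (a), the uniform distribution gives $\rad(N)\le u(1-1/n)$. Let $\beta=\min\{\theta,n/(n-1)\}$ and $v_{ab}=\beta u\,((a-b)\bmod n)/n$. This is at most $u$. For fixed $i$, put $y_a=v_{ia}$, with $y_i=0$. Then $v_{ab}+y_a-y_b$ is either $0$ or $\beta u$, so $y\in Q(v)$. Hence $D_v(i,i+1)\ge\beta u(1-1/n)$ for every $i$ modulo $n$.
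\end{proof}

At $\theta=1$, part~(a) gives the value found by Lundelius and Lynch. Part~(c) says that clocks whose rates may differ by a factor of two do not help at all, since one level then costs a full traversal of the network. This is the same cost as that of a session in an asynchronous network \cite{AFL,AM}, a closely related problem.

These examples might suggest that wandering is never worse than steady drift, or at least that a small drift $\rho$ changes the price by a fraction $O(\rho)$. Both suggestions are false.

\begin{theorem}\label{sqrt}
Let $\theta=1+\rho$, where $0<\rho\le1$.
\begin{itemize}
\item[(a)] For every plain network with steady clocks, $\gamma^*(N)\le(1+\rho)P_1(N)$.
\item[(b)] For every plain network with wandering clocks, $\gamma^*(N)\le(1+18\sqrt\rho\,)P_1(N)$.
\item[(c)] There is a plain network, depending on $\rho$, for which wandering clocks give $\lambda(N)\ge(1+\sqrt\rho/23)P_1(N)$.
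\end{itemize}
\end{theorem}

The proof is in Appendix~B. The square root comes from a balance between two losses. If one set of measurements is used for $\ell$ levels, drift adds a fraction of about $\rho\ell$ to the cost of each level. Passing to fresh measurements costs a constant number of levels, which is a fraction of about $1/\ell$. Part~(c) shows that in some networks no protocol does better than this balance, up to the constant.

\section{Conclusions}

Under temporal imprecision, common knowledge is never reached, but the rate at which it is approached can be measured. With drift-free clocks, the time per level is the threshold for $\eps$-common knowledge. With or without drift, when common knowledge is unattainable, it is the optimal clock skew. The connection is useful in both directions. Shifting arguments bound the speed of knowledge, and arguments about nested knowledge produce optimal clocks. In the proof of Theorem~\ref{wander}, for instance, we chose a different reference processor for each nested formula, and Proposition~\ref{best} assembled the choices into a single family of clocks.

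Several questions remain. Theorem~\ref{sqrt} shows that $P_\theta(N)$ is not the price for wandering clocks in general, and we have no formula to replace it. For positive minimum delays we have not determined that price even in complete networks. Our results allow failures only in Sections~4 and~5, and it would be valuable to compute the price in networks with Byzantine processors. Finally, we do not know how closely the optimum can be approached in general with short messages and little memory.

\section*{Appendix A}

Here we prove Theorem~\ref{steady}(b). Write $P=P_\theta(N)$.

We first show that a relaxed version of the optimization has nearly the same value. For a delay vector $v$, a rate $\alpha\in[1,\theta]$ and a tolerance $\kappa\in[0,1]$, consider the pairs $(\sigma,y)$ with $\sigma\in[1/\alpha,\theta/\alpha]$ and
\begin{equation}\label{relax}
\sigma L_{ab}-\kappa\ \le\ v_{ab}+y_a-y_b\ \le\ \sigma H_{ab}+\kappa\qquad\hbox{for every link }(a,b).
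\end{equation}
Let $D_{v,\alpha,\kappa}(i,j)$ be the maximum of $y_j-y_i$ over these pairs. It is nonnegative, since $(1,0)$ is such a pair. Let $P^\kappa$ be the maximum of $\mcm(D_{v,\alpha,\kappa})$ over $v$ and $\alpha$.

\begin{lemma}\label{compact}
$\limsup_{\kappa\to0}P^\kappa\le P$.
\end{lemma}

\begin{proof}
Fix a cycle, and normalize each $y$ by $y_1=0$. The tuples consisting of $v$, $\alpha$, $\kappa$ and one admissible pair for each step of the cycle form a compact set, because $N$ is connected. The mean of the differences $y_j-y_i$ along the cycle is continuous on this set. There are finitely many cycles, so $\limsup_{\kappa\to0}P^\kappa\le P^0$.

Now take a tuple with $\kappa=0$ that attains $P^0$. Among its pairs and the pair $(1,0)$, let $(\bar\sigma,\bar y)$ have the least first coordinate. Put
\[
v'_{ab}=(v_{ab}+\bar y_a-\bar y_b)/\bar\sigma .
\]
By (\ref{relax}) this is a delay vector. For each pair $(\sigma,y)$ of the tuple we have $\sigma/\bar\sigma\in[1,\theta]$, and $(\sigma/\bar\sigma,\,(y-\bar y)/\bar\sigma)$ satisfies (\ref{feas}) for $v'$. The terms in $\bar y$ cancel around the cycle. Hence $\mcm(D_{v'})\ge P^0/\bar\sigma\ge P^0$, since $\bar\sigma\le1$.
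\end{proof}

Given $\gamma>P$, choose $p$ with $P<p<\gamma$. Choose $\kappa>0$ with $P^\kappa\le p$, and choose $\ell$ so large that $W=\theta\Delta+(\ell+1)p\le\ell\gamma$. By Lemmas~\ref{window} and~\ref{climb}, it suffices to find a constant $B$ such that, for every run $r$ and every $x\ge e(r)+B$, condition (\ref{hyp}) holds for some matrix $D_{v,\alpha,\kappa}$. Below, $B$ is large, and the constants hidden in $O(\cdot)$ depend only on $N$, $\theta$, $\eta$ and $W$.

Put $\Lambda=\max_{(a,b)}H_{ab}+2\eta$. On each link choose two messages of $r$: an {\em early} one sent during $[e(r)+\Delta,\,e(r)+\Delta+\eta]$, and a {\em late} one sent during $[x-\Lambda,\,x-\Lambda+\eta]$. Both arrive before $x$. Let $v_{ab}$ be the delay of the late message on $(a,b)$, and let $\alpha$ be the rate of the clock of processor $1$ in $r$.

Let $(r',t')$ be a point at which $A_x$ holds and $Y_i\le x+W$ for some $i$. Let $\sigma_a\in[1/\theta,\theta]$ be the rate of the clock of $a$ in $r'$ divided by its rate in $r$. The reading that this clock shows at time $s$ in $r$ is shown in $r'$ at time
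\[
f_a(s)=t'-(Y_a-s)/\sigma_a .
\]
Since $A_x$ holds, the chosen messages are sent and received in $r'$ at the same clock readings as in $r$. (Each message identifies the reading at which it was sent.) So if one of them is sent on $(a,b)$ at time $s$ in $r$ and has delay $w$ there, then
\begin{equation}\label{msg}
L_{ab}\ \le\ f_b(s+w)-f_a(s)\ \le\ H_{ab}.
\end{equation}

By (\ref{msg}), the affine function $f_b-f_a$ is $O(1)$ at both sending times. These are at least $B-O(1)$ apart, so its slope is $O(1/B)$ and its value at $x$ is $O(1)$. Since $N$ is connected, it follows for all processors $a$ that
\[
\sigma_a=\sigma_1+O(1/B)\qquad\hbox{and}\qquad f_a(x)=f_i(x)+O(1).
\]
We have $Y_a-x=\sigma_a(t'-f_a(x))$ and $0\le Y_i-x\le W$. So the second estimate gives $Y_a-x=O(1)$ for all $a$.

For the late message on $(a,b)$, the middle term of (\ref{msg}) is therefore
\[
\frac{Y_a-s}{\sigma_a}-\frac{Y_b-s-v_{ab}}{\sigma_b}\ =\ \frac{v_{ab}+Y_a-Y_b}{\sigma_1}+O(1/B).
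\]
Also $\sigma_1\in[1/\alpha,\theta/\alpha]$. If $B$ is large enough, then, the pair $(\sigma_1,Y)$ satisfies (\ref{relax}). Thus $Y_j-Y_i\le D_{v,\alpha,\kappa}(i,j)$ for every $j$, as required. \qed

\section*{Appendix B}

Here we prove Theorem~\ref{sqrt}. Both upper bounds rest on the following observation.

\begin{lemma}\label{spread}
Let $N$ be plain, let $\beta>0$, and let $Q\subseteq\RR^n$ contain $0$. Suppose that for every edge with $u_{ab}=d(a,b)$, the values $y_a-y_b$ for $y\in Q$ lie in an interval of length $\beta u_{ab}$. Then the matrix $D(i,j)=\sup_{y\in Q}(y_j-y_i)$ satisfies $\mcm(D)\le\beta P_1(N)$.
\end{lemma}

\begin{proof}
Summing along shortest paths extends the hypothesis to all edges. Put $v_{ab}=D(a,b)/\beta$. Then $0\le v_{ab}+(y_a-y_b)/\beta\le u_{ab}$ for all $y\in Q$. Taking $y=0$ shows that $v$ is a delay vector. It follows that $D\le\beta D_v$, where $D_v$ is computed with $\theta=1$.
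\end{proof}

For part~(a), apply the lemma to $Q(v)$ with $\beta=\theta$. This gives $P_\theta(N)\le\theta P_1(N)$, and Theorem~\ref{steady} does the rest.

\medskip\noindent{\bf Proof of (b).}\quad
Write $P=P_1(N)$. Theorem~\ref{wander} gives $\gamma^*(N)\le\diam(N)\le2P$, so we may assume that $\sqrt\rho\le1/12$. Use flooding with $\eta$ so small that $\Delta\le3P$ and $4\eta\le u_{ab}$ for every edge. Put
\[
\ell=\lceil1/\sqrt\rho\,\rceil,\qquad p=(1+10\sqrt\rho\,)P\le2P,\qquad W=\theta\Delta+(\ell+1)p .
\]
Then $W\le\ell p+8P\le\ell(1+18\sqrt\rho\,)P$. By Lemmas~\ref{window} and~\ref{climb}, it suffices to establish (\ref{hyp}), with $D\ge0$ and $\mcm(D)\le p$, for each run $r$ and each $x\ge e(r)+2\Delta$.

Let $x_0=x-\Delta$, and consider a run $r'$ in which $A_x$ holds at some point. For $s\ge x_0$, let $f_a(s)$ be the time in $r'$ at which the clock of $a$ reads $\tau_a(r,s)$. The function $f_a$ stretches every interval by a factor between $1/\theta$ and $\theta$. Put $y_a=-f_a(x_0)$, and let $Q$ be the set of the vectors $y$ arising from all such runs $r'$, translated by $x_0$ in every coordinate. The run $r$ itself shows that $0\in Q$.

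Consider an edge with $u_{ab}=d(a,b)$. In $r$, some message is sent from $a$ to $b$ at a time $s\in[x_0,x_0+\eta]$, with some delay $w$. It arrives before $x$, because $\Delta\ge u_{ab}+2\eta$. Its delay in $r'$ is $f_b(s+w)-f_a(s)\in[0,u_{ab}]$, and this differs from $w+y_a-y_b$ by at most $\rho(u_{ab}+2\eta)$. So $y_a-y_b$ ranges over an interval of length at most $(1+3\rho)u_{ab}$. By Lemma~\ref{spread}, the matrix $D_0(i,j)=\sup_{y\in Q}(y_j-y_i)$ has $\mcm(D_0)\le(1+3\rho)P$.

At a point $(r',t')$ satisfying $A_x$ we have $t'=f_i(Y_i)=f_j(Y_j)$. Hence
\[
Y_j-x_0\le\theta\bigl(t'-f_j(x_0)\bigr)\le\theta\bigl(t'-f_i(x_0)+D_0(i,j)\bigr)\le\theta^2(Y_i-x_0)+\theta D_0(i,j).
\]
Since $\theta^2-1\le3\rho$, condition (\ref{hyp}) holds with $D(i,j)=\theta D_0(i,j)+3\rho(W+\Delta)$. Finally $W+\Delta\le(13+2/\sqrt\rho\,)P$ and $\theta(1+3\rho)\le1+7\rho$, so
\[
\mcm(D)\le(1+46\rho+6\sqrt\rho\,)P\le p .
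\]
This proves (b). \qed

\medskip\noindent{\bf Proof of (c).}\quad
Let $M$ be the least multiple of $4$ with $M\ge\sqrt{16+32/\rho}$. Then $8\le M\le11/\sqrt\rho$. Put $\delta=2/M\le1/4$. The network has a {\em hub} $o$ and $M$ {\em terminals}, named by the integers modulo $M$. It also has a {\em relay} $\langle a,b\rangle$ for every unordered pair of distinct, nonconsecutive terminals. The edges are as follows.
\begin{itemize}
\item Each relay $\langle a,b\rangle$ is joined to $o$, $a$ and $b$, with $u=1/2$.
\item Each terminal $a$ is joined to $a+1$, with $u=3/2$.
\item For $a=0,2,\ldots,M/2-2$ and $b=a+M/2$, a {\em special} edge joins $z=\langle a,b+1\rangle$ to $z'=\langle a+1,b\rangle$, with $u=1-\delta$.
\end{itemize}
We show that $P_1(N)\le1-1/(2M+2)$, while $\lambda(N)\ge1$ for wandering clocks. The ratio is then at least $1+1/(2M+1)\ge1+\sqrt\rho/23$.

\smallskip
{\em The price without drift.} Take $\theta=1$ and any delay vector $v$. The matrix $D_v$ obeys the triangle inequality, and $D_v(i,j)+D_v(j,i)\le u_{ij}$ on every edge. So the weight of a cycle is at most half the length of any closed walk that visits its processors in order and crosses each edge equally often in both directions. One such walk goes from the hub to each processor of the cycle in turn, returning each time by the same shortest path. It charges $1$ for each terminal and at most $1/2$ for each other processor. Cycles of one processor have weight $0$, and there are three further cases.

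If the cycle contains a processor that is not a terminal, its mean is at most $1-1/(2M+2)$, since it contains at most $M$ terminals.

If it consists of terminals and has a step between nonconsecutive terminals $a$ and $b$, we visit these two by
\[
o,\ \langle a,b\rangle,\ a,\ \langle a,b\rangle,\ b,\ \langle a,b\rangle,\ o .
\]
This charges $3/2$ instead of $2$, so the mean is at most $1-1/(2M)$.

Otherwise the cycle either consists of two consecutive terminals, with mean at most $3/4$, or goes once around all the terminals. Since walks can be reversed, we may assume in the latter case that it goes in increasing order. For each special edge, we visit the pairs $a,a+1$ and $b,b+1$ by the excursions
\[
o,\ z,\ a,\ z,\ z',\ a+1,\ z',\ o\qquad\hbox{and}\qquad o,\ z',\ b,\ z',\ z,\ b+1,\ z,\ o .
\]
Together they cross six edges of length $1/2$ and the special edge, once in each direction. They charge $4-\delta$ for four terminals, so the mean is at most $1-1/(2M)$.

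\smallskip
{\em The price with wandering clocks.} For each integer $m\ge0$ define a vector $y^m$. It is $-1/2$ at terminal $m$, it is $1/2$ at terminal $m+1$, and it is $0$ at the hub and the other terminals. At a relay $\langle a,b\rangle$ it is $(y^m_a+y^m_b)/2$. These vectors have three properties.
\begin{itemize}
\item Across an edge of length $1/2$, the coordinates of $y^m$ differ by at most $1/4$.
\item The difference $y^m_{a+1}-y^m_a$ is $1$ if $m\equiv a$, is $-1/2$ if $m\equiv a\pm1$, and is $0$ otherwise.
\item On a special edge, $y^m_{z'}-y^m_z$ is $1/2$ if $m\equiv a$, is $-1/2$ if $m\equiv b$, and has absolute value at most $1/4$ otherwise.
\end{itemize}

Fix any protocol. Let $r$ be the run in which everyone wakes at time $0$, all clocks have rate $1$, and the delays are as follows. On edges of length $1/2$ they are $1/4$. From terminal $a$ to $a+1$ they are $1$, and in the other direction $1/2$. On a special edge, a message sent at time $t$ takes $w(t)$ from $z$ to $z'$, and $1-\delta-w(t)$ from $z'$ to $z$. Here $w(t)=1/2$ if $t$ is within $M/4$ of an integer congruent to $a$, and $w(t)=1/2-\delta$ otherwise.

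For each $m$ we retime $r$ into a run $r_m$. Put
\[
\psi(s)=1-2\delta\min\{1,\,8|s-m|/M\}\qquad\hbox{and}\qquad F_i(s)=s+\psi(s)\,y^m_i .
\]
The slopes of $F_i$ lie between $1-16/M^2$ and $1+16/M^2$. Let whatever happens to $i$ at time $F_i(s)$ in $r$ happen at time $(1-16/M^2)s$ in $r_m$. The clock rates in $r_m$ then lie between $1$ and $(M^2+16)/(M^2-16)$, which is at most $\theta$ by the choice of $M$.

We check the delays. Consider a message from $i$ to $j$ that is sent in $r$ at time $t=F_i(s)$ and has delay $v$. It suffices to show that
\begin{equation}\label{legal}
0\ \le\ v+\psi(s)\,(y^m_i-y^m_j)\ \le\ u_{ij}.
\end{equation}
Indeed, the message then arrives in $r$ during $[F_j(s),F_j(s)+u_{ij}]$. In $r_m$ the corresponding interval begins at the moment of sending, and it is no longer, because the retiming never stretches an interval.

On edges that are not special, (\ref{legal}) follows from the first two properties of $y^m$ and from $0\le\psi\le1$. On a special edge put $\xi=\psi(s)(y^m_{z'}-y^m_z)$. In either direction, (\ref{legal}) says that
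\[
w(t)-1+\delta\ \le\ \xi\ \le\ w(t).
\]
For both values of $w(t)$ this holds when $|\xi|\le1/2-\delta$. If $|\xi|>1/2-\delta$, then $m$ is congruent to $a$ or $b$, and $|s-m|<M/8$, so that $|t-m|<M/4$. If $m\equiv a$, then $w(t)=1/2$ and $0\le\xi\le1/2$. If $m\equiv b$, then $w(t)=1/2-\delta$ and $-1/2\le\xi\le0$. In both cases the condition holds. Hence $r_m$ is a run of the system.

At $s=m$, terminals $m$ and $m+1$ have in $r_m$ the histories that they have in $r$ at times $m-1/2$ and $m+1/2$. Lemma~\ref{chain}, with $t_m=m-1/2$, gives $T(m+1)\ge m-1/2$ for all $m$. The protocol was arbitrary, so $\lambda(N)\ge1$. \qed

\end{document}
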